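# A One-Potential Analysis of the Model-Based Stochastic Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Xue, Zhai and Li introduced the model-based stochastic augmented Lagrangian method (MSALM) and bounded its dynamic regret and constraint violation. We derive both bounds from a single potential function. At the moving optimum, the potential telescopes and gives their regret bound with a smaller constant. At a Slater point, it bounds the multipliers by a two-case induction, which replaces the multi-round drift argument of earlier analyses. If $\bar\Delta$ bounds the drift of the optima, the violation is $O(\sqrt{T\bar\Delta}+\sqrt{T/\bar\Delta})$ almost surely. This is the claimed $O(\sqrt T)$ under the conditions used in the original proof. Three examples show that the claim fails if those conditions are dropped.

**Keywords:** online stochastic optimization; augmented Lagrangian method; dynamic regret; constraint violation; potential function

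## 1. Introduction

An online algorithm commits to a decision before it sees the loss, and its regret compares the accumulated loss with that of a benchmark [1]. When losses and constraints are sampled from changing distributions, a natural benchmark at round $t$ is a solution $x_t^*$ of

$$\min_{x\in X}\ F_t(x):=E_{\theta\sim P_t}[f(x,\theta)]\qquad\text{s.t.}\quad G_t(x):=E_{\xi\sim Q_t}[g(x,\xi)]\le 0. \tag{1}$$

This is the setting of Cao et al. [2], with the performance measures

$$\mathrm{Regret}(T):=E\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^*)\big),\qquad \mathrm{Violation}_i(T):=E\sum_{t=1}^T G_t^{(i)}(x_t).$$

Wang et al. [3] proposed MSALM for (1), building on the method of Liu et al. [4]. Their main result consists of bounds on these two quantities [3, Theorems 1 and 2].

The hard step is to bound the multipliers. The one-round estimate for $\|\lambda_t\|^2$ contains a proximal term that can outweigh the decrease supplied by Slater's condition. The usual remedy is to sum over a window of about $\sqrt T$ rounds, control the movement of the multiplier inside the window, and convert the resulting drift into a uniform bound. The conversion uses a separate drift lemma in [3–5]. The most elementary version we know, due to Neely and Yu [6, Theorem 2], uses an induction over windows and an argument by contradiction. Valls et al. [7] also work over several rounds. A recent method avoids Slater's condition, but it changes the algorithm and loses a logarithmic factor [8].

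We put the proximal term into the quantity being bounded, so that no window is needed. The ingredients have clear precedents. Joint primal-dual energies are classical [9] and have been used online [10]. Two-case inductions bound the multipliers of dual subgradient methods, which have no proximal term [11]. Our one-round inequality and the passage from multipliers to violation follow [4,6], and our treatment of variable steps and moving optima repackages that of [1]. What we add is the choice of a shifted energy on which the two-case induction works.

The contributions are as follows.

1. We prove the regret bound of [3], with its coefficient $3R^2/2$ reduced to $R^2/2$.
2. We bound the multipliers in a few lines with the same potential, and deduce an explicit violation bound for every $\bar\Delta>0$. No lemma of the cited papers is assumed.
3. We settle the scope of [3, Theorem 2]. Its proof uses a Slater point with a positive margin, and needs $\bar\Delta$ to be bounded above and away from zero. Its printed hypotheses omit these conditions. We prove the theorem with them, and show that it is false without the margin or without either bound on $\bar\Delta$.

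## 2. MSALM for Online Stochastic Optimization

This section fixes the setting and recalls the algorithm. Norms are Euclidean, and $[\cdot]_+$ is the componentwise positive part.

### 2.1. The Problem

Let $\mathcal F_t$ be the information available just before the samples of round $t$ are drawn. It includes the past, the decision $x_t$, the distributions $P_t,Q_t$, and the solution $x_t^*$ of (1). Given $\mathcal F_t$, the samples $\theta_t$ and $\xi_t$ have laws $P_t$ and $Q_t$. We write $f_t=f(\cdot,\theta_t)$ and $g_t=g(\cdot,\xi_t)=(g_t^{(1)},\dots,g_t^{(m)})$.

**Assumption 1.** The set $X\subset\mathbb R^n$ is nonempty, closed and convex, with diameter at most $R$.

**Assumption 2.** The functions $f_t$ and $g_t^{(i)}$ are convex and differentiable.

### 2.2. The Algorithm

MSALM replaces the sampled functions by models built at $x_t$.

**Assumption 3.** The models $\hat f_t$ and $\hat g_t^{(i)}$ are convex and continuous. On $X$ they satisfy $\hat f_t\le f_t$ and $\hat g_t\le g_t$, with equality at $x_t$, and $\|\hat g_t\|\le D$.

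Given $\bar\Delta>0$, the parameters of [3] are

$$\sigma=\frac1{\sqrt T},\qquad \alpha_t=\sqrt{t/\bar\Delta},\qquad\text{so that}\qquad \sum_{t=1}^T\frac1{\alpha_t}\le2\sqrt{T\bar\Delta}. \tag{2}$$

We use this formula at $t=0$ too, so $\alpha_0=0$. (In [3], the symbol $\alpha_0$ denotes the prefactor $\bar\Delta^{-1/2}$.) The augmented Lagrangian of round $t$ is the convex function

$$L_t(x):=\hat f_t(x)+\frac1{2\sigma}\Big(\|[\lambda_t+\sigma\hat g_t(x)]_+\|^2-\|\lambda_t\|^2\Big).$$

**Algorithm 1 (MSALM).** Take $x_1\in X$ and $\lambda_1=0$. For $t=1,\dots,T$, play $x_t$, observe $f_t$ and $g_t$, form the models, and set

$$x_{t+1}=\arg\min_{x\in X}\Big\{L_t(x)+\frac{\alpha_t}2\|x-x_t\|^2\Big\},\qquad \lambda_{t+1}=[\lambda_t+\sigma\hat g_t(x_{t+1})]_+. \tag{3}$$

Write $d_t:=\|x_{t+1}-x_t\|$. The function minimized in (3) is $\alpha_t$-strongly convex, so for every $z\in X$,

$$L_t(x_{t+1})+\frac{\alpha_t}2d_t^2+\frac{\alpha_t}2\|z-x_{t+1}\|^2\le L_t(z)+\frac{\alpha_t}2\|z-x_t\|^2. \tag{4}$$

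## 3. Convergence Analysis

We treat the regret first. It requires bounds on the drift of the optima and on the gradients of the loss.

**Assumption 4.** Almost surely, $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|\le\bar\Delta$, where $\bar\Delta=\bar\Delta(T)$ is known in advance.

**Assumption 5.** For $x\in X$, we have $\|\nabla f_t(x)\|\le G_f$ and $\hat f_t(x)\ge f_t(x_t)-G_f\|x-x_t\|$.

The second inequality is the form in which the proof of [3, Theorem 1] uses the gradient bound; see also [4, (11)]. It follows from the first for the linearized, quadratic, truncated and plain models of [3], since each lies above the linearization at $x_t$. It also follows for any convex model that minorizes $f_t$ on a neighbourhood of $x_t$, since $\nabla f_t(x_t)$ is then a subgradient of the model. The same remarks apply to Assumption 6 below.

For $z\in X$ and $1\le t\le T+1$, define the potential

$$\Phi_t(z):=\frac{\|\lambda_t\|^2}{2\sigma}-\frac{\alpha_{t-1}}2\Big(R^2-\|z-x_t\|^2\Big).$$

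The bracket lies in $[0,R^2]$, so increasing its weight can only lower the potential. Moreover,

$$\Phi_1=0,\qquad \frac{\|\lambda_t\|^2}{2\sigma}-\frac{\alpha_TR^2}2\le\Phi_t(z)\le\frac{\|\lambda_t\|^2}{2\sigma}. \tag{5}$$

**Lemma 1.** *Under Assumptions 1–3 and 5, for every $z\in X$ and $1\le t\le T$,*

$$\Phi_{t+1}(z)-\Phi_t(z)\le f_t(z)-f_t(x_t)+\langle\lambda_t,g_t(z)\rangle+\frac{\sigma D^2}2+G_fd_t-\frac{\alpha_t}2d_t^2.$$

**Proof.** By (3), $(\|\lambda_{t+1}\|^2-\|\lambda_t\|^2)/(2\sigma)=L_t(x_{t+1})-\hat f_t(x_{t+1})$. Using $\alpha_{t-1}\le\alpha_t$ and then (4), we get

$$\begin{aligned}\Phi_{t+1}(z)-\Phi_t(z)&\le L_t(x_{t+1})-\hat f_t(x_{t+1})+\frac{\alpha_t}2\big(\|z-x_{t+1}\|^2-\|z-x_t\|^2\big)\\&\le L_t(z)-\hat f_t(x_{t+1})-\frac{\alpha_t}2d_t^2.\end{aligned}$$

Since $\|[u]_+\|\le\|u\|$ and $\lambda_t\ge0$, Assumption 3 gives $L_t(z)\le f_t(z)+\langle\lambda_t,g_t(z)\rangle+\sigma D^2/2$. Assumption 5 gives $\hat f_t(x_{t+1})\ge f_t(x_t)-G_fd_t$. ∎

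**Theorem 1.** *Under Assumptions 1–5,*

$$\mathrm{Regret}(T)\le\frac{D^2\sqrt T}2+(G_f^2+R)\sqrt{T\bar\Delta}+\frac{R^2}2\sqrt{\frac T{\bar\Delta}}.$$

**Proof.** Each $\Phi_t$ is $\alpha_TR$-Lipschitz on $X$. Hence, by (5) and Assumption 4,

$$\sum_{t=1}^T\big(\Phi_t(x_t^*)-\Phi_{t+1}(x_t^*)\big)=-\Phi_{T+1}(x_T^*)+\sum_{t=2}^T\big(\Phi_t(x_t^*)-\Phi_t(x_{t-1}^*)\big)\le\frac{\alpha_TR^2}2+\alpha_TR\bar\Delta.$$

The vectors $x_t$, $x_t^*$ and $\lambda_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the difference $f_t(x_t)-f_t(x_t^*)$ therefore has mean $F_t(x_t)-F_t(x_t^*)$, and $\langle\lambda_t,g_t(x_t^*)\rangle$ has mean $\langle\lambda_t,G_t(x_t^*)\rangle\le0$.

Sum Lemma 1 with $z=x_t^*$, use $G_fd_t-\alpha_td_t^2/2\le G_f^2/(2\alpha_t)$, and take expectations:

$$\mathrm{Regret}(T)\le\frac{\sigma D^2T}2+\sum_{t=1}^T\frac{G_f^2}{2\alpha_t}+\alpha_TR\bar\Delta+\frac{\alpha_TR^2}2.$$

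Substituting (2) gives the result. ∎

The violation bound requires two assumptions on the constraints.

**Assumption 6.** For $x\in X$ and all $i$, we have $\|\nabla g_t^{(i)}(x)\|\le G_g$ and $\hat g_t^{(i)}(x)\ge g_t^{(i)}(x_t)-G_g\|x-x_t\|$.

**Assumption 7 (Slater's condition).** There are $x^s\in X$ and $\varepsilon_0>0$ such that, almost surely, $g_t^{(i)}(x^s)\le-\varepsilon_0$ for all $t$ and $i$.

These are the point $x^s$ and the margin $\varepsilon_0$ used in [3, Lemmas 2 and 3]. The same condition is assumed in [4,6].

**Lemma 2.** *Let $K:=2G_fR+\sigma D^2/2$. Under Assumptions 1–3, 5 and 7, almost surely,*

$$\|\lambda_t\|\le\Lambda:=\frac K{\varepsilon_0}+\sigma\varepsilon_0+\frac R{\sqrt{\bar\Delta}}\qquad(1\le t\le T+1).$$

**Proof.** Put $\phi_t:=\Phi_t(x^s)$. We have $f_t(x^s)-f_t(x_t)\le G_fR$, $d_t\le R$ and $\langle\lambda_t,g_t(x^s)\rangle\le-\varepsilon_0\|\lambda_t\|$. So Lemma 1 gives

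$$\phi_{t+1}\le\phi_t+K-\varepsilon_0\|\lambda_t\|.$$

- If $\|\lambda_t\|\ge K/\varepsilon_0$, then $\phi_{t+1}\le\phi_t$.
- If $\|\lambda_t\|<K/\varepsilon_0$, then $\phi_{t+1}\le M:=K^2/(2\sigma\varepsilon_0^2)+K$, by the upper bound in (5).

Since $\phi_1=0$, induction gives $\phi_t\le M$ for all $t$. By the lower bound in (5),

$$\|\lambda_t\|^2\le2\sigma M+\sigma\alpha_TR^2=\frac{K^2}{\varepsilon_0^2}+2\sigma K+\frac{R^2}{\bar\Delta}\le\Lambda^2.\qquad∎$$

**Theorem 2.** *Under Assumptions 1–7, for every $i$, almost surely,*

$$\sum_{t=1}^Tg_t^{(i)}(x_t)\le\Lambda\sqrt T+2G_g\big(G_f+\sqrt m\,G_g(\Lambda+\sigma D)\big)\sqrt{T\bar\Delta}. \tag{6}$$

*Consequently,*

$$\mathrm{Violation}_i(T)\le C\Big(\sqrt{T\bar\Delta}+\sqrt{T/\bar\Delta}\Big), \tag{7}$$

*where $C$ depends only on $R,D,G_f,G_g,\varepsilon_0$ and $m$. In particular, $\mathrm{Violation}_i(T)=O(\sqrt T)$ when $\bar\Delta(T)$ is bounded above and away from zero.*

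**Proof.** Let $\mu_t:=[\lambda_t+\sigma\hat g_t(x_t)]_+$. The function $u\mapsto\frac12\|[u]_+\|^2$ is convex with gradient $[u]_+$. Thus (4) with $z=x_t$, together with Assumptions 5 and 6, gives

$$\alpha_td_t^2\le L_t(x_t)-L_t(x_{t+1})\le G_fd_t+\langle\mu_t,\hat g_t(x_t)-\hat g_t(x_{t+1})\rangle\le\big(G_f+\sqrt m\,G_g\|\mu_t\|\big)d_t. \tag{8}$$

By Lemma 2, $\|\mu_t\|\le\Lambda+\sigma D$. Assumption 6, the multiplier update and (8) now yield

$$g_t^{(i)}(x_t)\le\hat g_t^{(i)}(x_{t+1})+G_gd_t\le\frac{\lambda_{t+1}^{(i)}-\lambda_t^{(i)}}\sigma+\frac{G_g\big(G_f+\sqrt m\,G_g(\Lambda+\sigma D)\big)}{\alpha_t}.$$

Summing over $t$, with $\lambda_1=0$, $\lambda_{T+1}^{(i)}\le\Lambda$ and (2), proves (6). The left side of (6) has expectation $\mathrm{Violation}_i(T)$. To obtain (7), insert the value of $\Lambda$ and use $\sigma\le1$ and $2\sqrt T\le\sqrt{T\bar\Delta}+\sqrt{T/\bar\Delta}$. ∎

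## 4. Examples

The proofs above do not depend on this section. Its purpose is to show that the conditions attached to the $O(\sqrt T)$ rate cannot simply be dropped. In each example $n=m=1$ and the distributions are point masses.

### 4.1. A Growing Drift Bound

Let $X=[-1,1]$, $1\le\bar\Delta\le T$ and $h=\sqrt{\bar\Delta/T}$. Let $H$ be a convex function with $H'(u)=\max\{-1,\min\{1,u/h^2\}\}$. Set

$$\big(f_t(x),g_t(x)\big)=\begin{cases}\big(\sqrt{t/T}\,H(x),\ 2x\big),&t\text{ odd},\\ \big(\sqrt{t/T}\,H(x-h^2),\ x-h\big),&t\text{ even}.\end{cases}$$

Use the linearized models and $x_1=h$. The optima alternate between $0$ and $h^2$, so their drift is $(T-1)h^2\le\bar\Delta$. Assumptions 1–7 hold with $R=D=G_g=2$, $G_f=\varepsilon_0=1$ and $x^s=-1$.

We claim that $\lambda_t=0$ for all $t$, and that $x_t=h$ for odd $t$ and $x_t=0$ for even $t$. Suppose this holds at round $t$. Then $f_t'(x_t)/\alpha_t$ equals $h$ for odd $t$ and $-h$ for even $t$. So $\hat f_t(x)+\frac{\alpha_t}2(x-x_t)^2$ is minimized at $0$ or at $h$, respectively. At that point $g_t$ vanishes, and so does the nonnegative penalty in $L_t$. The point is therefore $x_{t+1}$, and $\lambda_{t+1}=0$.

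Thus $g_t(x_t)$ alternates between $2h$ and $-h$, and

$$\mathrm{Violation}_1(T)\ge\frac{hT}2=\frac12\sqrt{T\bar\Delta}.$$

Hence (7) has the correct order throughout $1\le\bar\Delta\le T$. In particular, no bound $C\sqrt T$, with $C$ as in Theorem 2, holds when $\bar\Delta(T)\to\infty$, however slowly.

### 4.2. A Vanishing Drift Bound

Let $X=[-1,1]$, $f_t(x)=-x$, $g_t(x)=x$ and $x_1=1$, with the plain models $\hat f_t=f_t$ and $\hat g_t=g_t$. The optimum is always $0$, so Assumptions 1–7 hold with $\bar\Delta=1/(16T^2)$.

Here $\mu_t\le\sigma t\le\sqrt t$, so (8) gives $d_t\le(1+\sqrt t)/\alpha_t\le1/(2T)$. Hence $x_t\ge1/2$ for all $t\le T$, and $\mathrm{Violation}_1(T)\ge T/2$.

### 4.3. Feasibility Without a Margin

As printed, [3, Assumption 3] asks only for a feasible point in each round. Let $X=[0,1]$, $f_t(x)=-x$, $g_t(x)=x^2$, $x_1=1$ and $\bar\Delta=1$, with the plain models. The point $0$ is feasible, and Assumptions 1–6 hold.

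The multipliers are nondecreasing. Put $\ell:=\lambda_{T+1}=\sigma\sum_{t=1}^Tx_{t+1}^2$ and $c:=1/(1+2\ell)$. If $x_{t+1}<c\le x_t$, the function minimized in (3) has derivative

$$-1+2\lambda_{t+1}x_{t+1}+\alpha_t(x_{t+1}-x_t)<0$$

at $x_{t+1}$. This is impossible at a minimizer smaller than $1$. So $x_t\ge c$ for all $t$, which gives $\ell(1+2\ell)^2\ge\sqrt T$ and hence $1+2\ell\ge T^{1/6}$. Since $x_1\ge x_{T+1}$,

$$\mathrm{Violation}_1(T)=\sum_{t=1}^Tx_t^2\ge\ell\sqrt T\ge\frac12\big(T^{2/3}-T^{1/2}\big).$$

## 5. Conclusions

One inequality for the potential $\Phi_t$ underlies both guarantees of MSALM. Summed along the optima, it bounds the dynamic regret. Applied at a Slater point, it bounds the multipliers round by round, with no window length to choose and no drift lemma. The resulting violation bound is $O(\sqrt T)$ when $\bar\Delta$ is of constant order, and its dependence on $\bar\Delta$ is sharp for this algorithm when $1\le\bar\Delta\le T$.
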